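# Polynomial-Size Approximate Convex Hulls for Polynomial Covering Sets of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the non-negative solutions of a single inequality $p(x)\ge1$, where $p$ is a polynomial with $n$ variables, $m$ terms, positive coefficients, and no constant term. The variables have no upper bounds. The convex hull of this set is known when no two terms share a variable. We allow arbitrary overlap and arbitrary degree, and we measure a relaxation by the dilation that moves it inside the convex hull. First, we show that a formulation with one conic block per term is accurate within the factor $2\sqrt e$, and that this constant is sharp for that formulation. Our main result is that the factor $1+\epsilon$ is achieved with $C(\epsilon)\,m^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ blocks, each a weighted geometric mean. This number depends on neither the degree nor the dimension. The construction yields second-order cone relaxations of polynomial size for every fixed $\epsilon$, and a polynomial-time approximation scheme for minimizing a positive linear function over the set. When any subset of the variables is integer, we obtain the factor $1+\epsilon$ with $(m+n)^{\operatorname{poly}(1/\epsilon)}$ linear and exponential-cone constraints. Finally, we prove that for every small fixed $\epsilon$, some continuous quadratic covering sets require semidefinite relaxations of size $m^{\Omega(1/\epsilon)}$. In the continuous case, the exponent of $m$ is therefore optimal up to logarithmic factors.

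## 1 Introduction and Motivation

Global optimization algorithms depend on convex relaxations of individual constraints. The factorable scheme of McCormick [18] builds them by overestimating the function that defines the constraint. Tawarmalani, Richard, and Chung [24] observed that, over an unbounded domain, this can discard the constraint entirely. They proposed to convexify the upper-level set instead, and applied this idea to polynomial covering sets

$$S=\Big\{x\in\mathbb R^n_+ \;\Big|\; p(x)=\sum_{\alpha\in\mathcal A}c_\alpha x^\alpha\ge1\Big\},\qquad c_\alpha>0 .$$

If no two terms share a variable, then $\operatorname{conv}(S)$ is generated by the sets on which a single term reaches the right-hand-side. Their theory of orthogonal disjunctions then describes it by the inequality $\sum_\alpha(c_\alpha x^\alpha)^{1/|\alpha|}\ge1$, where $|\alpha|$ is the degree of the term.

The situation changes when terms share variables. Consider

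$$S^\triangle=\{x\in\mathbb R^3_+\mid x_1x_2+x_1x_3+x_2x_3\ge1\}.$$

The minimum of $x_1+x_2+x_3$ over $S^\triangle$ is $\sqrt3$, whereas it costs $2$ to make one term equal to one. More generally, if $p$ is the sum of $x_ix_j$ over the edges of a graph, the minimum of $\sum_ix_i$ over $S$ determines the clique number; see Motzkin and Straus [19]. Linear optimization over $\operatorname{conv}(S)$ is therefore NP-hard. Theorem 3.3 in [24] does give a valid inequality for overlapping terms, but it can be arbitrarily weak. For the complete graph, it reads $\sum_{i<j}\sqrt{x_ix_j}\ge1$ and admits a point with $\sum_ix_i=2/(n-1)$, although $\sum_ix_i\ge\sqrt2$ on $S$.

In this paper, we determine how well small convex formulations can approximate $\operatorname{conv}(S)$ for a general polynomial with positive coefficients. We call a convex set $R$ a *$\gamma$-relaxation* of $S$ if

$$\gamma R\subseteq\operatorname{conv}(S)\subseteq R .$$

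Such a set bounds every non-negative linear objective within the factor $\gamma$.

We find that overlap has a limited effect. If each term receives its own copy of the variables, the formula of [24], suitably rescaled, is a $2\sqrt e$-relaxation for every $p$. Moreover, the factor can be reduced to any fixed $1+\epsilon$ by using polynomially many additional monomials. These monomials underestimate $p$ and are computed from the coefficients of the first few powers of $p$, or of its parts of different degrees. For a homogeneous polynomial of any degree, the first $k$ powers give the factor $(e\sqrt k)^{1/k}$.

Much of the work that followed [24] retains separability and adds bounds on the variables; see Chung et al. [7] and Rahman and Mahajan [20]. The closest guarantee of the type above is due to Gu et al. [16], who obtain the factor $4$ for separable bilinear minimal covering sets in the unit box. Santana and Dey [22] show that the convex hull of any quadratic equation over a polytope is second-order cone representable, but their representation can have exponential size. These results allow upper bounds and concern degree two. Ours exclude upper bounds and allow any degree.

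For homogeneous $p$, linear optimization over $S$ is equivalent to maximizing a form over the simplex. De Klerk et al. [9, 10] give approximation schemes for that problem when the degree $d$ is fixed, with coefficients of either sign. The recent extension by Bernasconi et al. [4] also fixes the degree. These methods search a regular grid. On a square-free form, the grid must have at least $\binom nd$ points before it contains one with a nonzero value. For positive coefficients, we show that averages of a bounded number of exponent vectors can replace the grid. This approximates the $d$-th root of the maximum, which is the quantity that matters for covering. To our knowledge, no polynomial-size $(1+\epsilon)$-relaxation and no polynomial-time approximation scheme was previously known for these sets when the degree is part of the input.

Several of our ingredients are classical. Underestimating a polynomial by a monomial is the condensation technique of Duffin [12]. High powers of a polynomial are used to estimate its maximum in De Loera et al. [11]. Entropy is used to study maxima of forms with non-negative coefficients in Barak et al. [3] and Chao and Yu [6]. Our main new steps are a telescoping argument whose error does not grow with the degree, and a lemma showing that some near-optimal point uses only the variables of a few terms.

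In Section 2, we set up the disjunctive formulation and find its exact worst-case factor when only the original terms are used. In Section 3, we construct the $(1+\epsilon)$-relaxations. In Section 4, we extend the construction to mixed-integer sets. In Section 5, we prove the lower bound on the size of semidefinite relaxations. We conclude in Section 6.

## 2 Convexification of Overlapping Terms

In this section, we first reduce the construction of relaxations to the choice of a family of monomials. We then analyze the simplest choice, the terms of $p$.

Throughout, $\mathcal A\subseteq\mathbb Z^n_+\setminus\{0\}$ has $m$ elements and $p=\sum_{\alpha\in\mathcal A}c_\alpha x^\alpha$ with $c_\alpha>0$. Size estimates assume $m\ge2$. For $q\in\mathbb R^n_+$, we write $|q|=\sum_iq_i$ and $x^q=\prod_ix_i^{q_i}$, with $0^0=1$. For integral $q$, we write $q!=\prod_iq_i!$. Logarithms are natural. For a function $f$ and a set $Y\subseteq\mathbb R^n_+$, we define

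$$S(f)=\{x\in\mathbb R^n_+\mid f(x)\ge1\},\qquad v(Y,w)=\inf_{x\in Y}\langle w,x\rangle,\qquad \operatorname{up}(Y)=\operatorname{conv}(Y)+\mathbb R^n_+ .$$

A *monomial* is a function $g(x)=\kappa x^q$ with $\kappa>0$ and $0\ne q\in\mathbb R^n_+$. Its degree is $|q|$. By the weighted AM-GM inequality, for $w>0$,

$$v(S(g),w)=|q|\left(\frac{w^q}{\kappa\,q^q}\right)^{1/|q|},\tag{1}$$

and the minimizer has $x_i$ proportional to $q_i/w_i$. For a finite family $\mathcal G$ of monomials, let

$$X(\mathcal G)=\Big\{x\;\Big|\;\exists\,z^g\in\mathbb R^n_+\ (g\in\mathcal G):\ \sum_{g\in\mathcal G}z^g\le x,\ \ \sum_{g\in\mathcal G}g(z^g)^{1/\deg g}\ge1\Big\}.\tag{2}$$

The nonlinear inequality in (2) is that of [24], applied to separate copies of the variables. We refer to its summands as *blocks*.

**Lemma 2.1.** *(i) If $Y\subseteq\mathbb R^n_+$ is nonempty and closed, then*

$$\operatorname{up}(Y)=\{x\ge0\mid\langle w,x\rangle\ge v(Y,w)\text{ for all }w>0\}.$$

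*If in addition $Y+\mathbb Z^n_+\subseteq Y$, then $\operatorname{up}(Y)=\operatorname{conv}(Y)$.*

*(ii) $X(\mathcal G)=\operatorname{conv}\big(\bigcup_{g\in\mathcal G}S(g)\big)$.*

*Proof.* (i) We first show that $\operatorname{up}(Y)$ is closed. Let $x^t\to x$, where $x^t\ge\sum_{h=0}^n\lambda^t_hy^t_h$ and the right-hand-side is a convex combination of points of $Y$. Pass to a subsequence along which $\lambda^t_h\to\lambda_h$. If $\lambda_h>0$, then $y^t_h$ is bounded, since all summands are non-negative, and we may assume that $y^t_h\to y_h\in Y$. Hence $x\ge\sum_{\lambda_h>0}\lambda_hy_h$.

It follows that a point $x\ge0$ outside $\operatorname{up}(Y)$ satisfies $\langle w,x\rangle<v(Y,w)$ for some $w\ge0$. This inequality persists if all entries of $w$ are increased slightly. The last statement holds because $\operatorname{up}(Y)=\operatorname{conv}(Y+\mathbb Z^n_+)$.

(ii) Each function $g^{1/\deg g}$ is concave and positively homogeneous. Thus $X(\mathcal G)$ is convex, and it contains each $S(g)$. Conversely, homogeneity gives $\langle w,z\rangle\ge v(S(g),w)\,g(z)^{1/\deg g}$ for $z\ge0$. Therefore $\langle w,x\rangle\ge\min_gv(S(g),w)$ on $X(\mathcal G)$, and (i) applies. □

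The following is an approximate form of the convex extension property used in [24].

**Definition 2.2.** *A finite family $\mathcal G$ of monomials is $\gamma$-sufficient for $p$ if $g\le p$ on $\mathbb R^n_+$ for all $g\in\mathcal G$, and*

$$\min_{g\in\mathcal G}v(S(g),w)\le\gamma\,v(S(p),w)\qquad\text{for all }w>0 .$$

By Lemma 2.1, a $\gamma$-sufficient family satisfies $X(\mathcal G)\subseteq\operatorname{conv}(S(p))\subseteq\gamma^{-1}X(\mathcal G)$. In other words, replacing the right-hand-side $1$ in (2) by $1/\gamma$ gives a $\gamma$-relaxation of $S(p)$.

**Theorem 2.3.** *Let $\hat p(y)=\sum_{\alpha\in\mathcal A}|\alpha|^{|\alpha|}y^\alpha/\alpha^\alpha$ and $\gamma(\mathcal A)=1/v(S(\hat p),\mathbf 1)$.*

*(i) The terms of $p$ form a $\gamma(\mathcal A)$-sufficient family. No smaller factor is valid for all positive coefficients on $\mathcal A$.*

*(ii) Let $\mathcal D$ be a finite set of positive integers. The supremum of $\gamma(\mathcal A)$, over all $n$ and all $\mathcal A$ with degrees in $\mathcal D$, is the positive root $\gamma_{\mathcal D}$ of*

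$$\sum_{d\in\mathcal D}\frac{d^d}{d!}\,\gamma^{-d}=1 .$$

*In particular, the sharp factor is $\sqrt2$ for quadratic forms, $2$ for polynomials of degree at most two, $e$ for forms of arbitrary degree, and $2\sqrt e$ for arbitrary polynomials.*

*Proof.* (i) Scale $w$ so that the smallest value of (1) over the terms of $p$ is $1$. Then $c_\alpha\le|\alpha|^{|\alpha|}w^\alpha/\alpha^\alpha$ for all $\alpha$. Hence $p(x)\le\hat p(w_1x_1,\dots,w_nx_n)$, and $v(S(p),w)\ge1/\gamma(\mathcal A)$. Equality holds throughout for $p=\hat p$ and $w=\mathbf 1$.

(ii) Since $\alpha^\alpha\ge\alpha!$, the multinomial theorem gives $\hat p(y)\le\sum_{d\in\mathcal D}d^d|y|^d/d!$. Thus $\gamma(\mathcal A)\le\gamma_{\mathcal D}$. If $\mathcal A$ consists of all 0-1 vectors with degree in $\mathcal D$, then

$$\hat p\Big(\frac tn\mathbf 1\Big)=\sum_{d\in\mathcal D}d^d\binom nd\frac{t^d}{n^d}\longrightarrow\sum_{d\in\mathcal D}\frac{d^d}{d!}t^d\qquad(n\to\infty),$$

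so the bound is approached.

For $\mathcal D=\{d\}$, the root is $d/(d!)^{1/d}$, whose supremum is $e$. For $\mathcal D=\{1,2\}$, it is $2$. Finally, for $0\le\tau<1$, the tree function satisfies the identity $\sum_{d\ge1}\frac{d^d}{d!}(\tau e^{-\tau})^d=\tau/(1-\tau)$; see [8]. Taking $\tau=1/2$ shows that $\gamma_{\{1,\dots,D\}}$ increases to $2\sqrt e$ as $D\to\infty$. □

**Example 2.4.** Let $p=\sum_{ij\in E}c_{ij}x_ix_j$, where the graph has clique number $\omega$. The theorem of Motzkin and Straus [19] states that

$$2\sum_{ij\in E}y_iy_j\le(1-1/\omega)|y|^2\qquad(y\ge0),\tag{3}$$

with equality for uniform weights on a maximum clique. Hence $\gamma(\mathcal A)=\sqrt{2(1-1/\omega)}$. For triangle-free graphs, (2) is therefore the exact convex hull. This includes every set $\{(x,y)\ge0\mid x^TQy\ge1\}$ with a nonzero, non-negative matrix $Q$. □

## 3 Polynomial-Size Relaxations for Polynomial Covering Sets

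In this section, we prove the main result. We first state it, then treat homogeneous polynomials, and finally remove the homogeneity assumption.

**Theorem 3.1.** *Let $0<\epsilon\le1/5$, and let $p$ be a polynomial with $m$ terms, positive coefficients, and no constant term. Then $p$ has a $(1+\epsilon)$-sufficient family of at most $C\,m^{\lambda}$ monomials, where:*

*(i) in general, $\lambda=O(\epsilon^{-1}\log^2(1/\epsilon))$ and $C$ depends only on $\epsilon$;*

*(ii) if $p$ is homogeneous, one can take $\lambda=O(\epsilon^{-1}\log(1/\epsilon))$ and $C=1$;*

*(iii) if $C$ may also depend on $\deg p$, one can take $\lambda=O(\epsilon^{-1}\log^2(2\deg p))$.*

*The resulting $(1+\epsilon)$-relaxation of $S(p)$ needs $O(n\log(\deg p/\epsilon))$ linear and three-dimensional second-order cone constraints per monomial. For fixed $\epsilon$, rational coefficients, and rational $w>0$, a point of $S(p)$ of cost at most $(1+\epsilon)v(S(p),w)$ can be found in polynomial time. Here $p$ is given as a list of terms, and its exponents may be written in binary.*

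The family is chosen before the objective is known. This is the main difficulty, since for a single $w$ the condensation of $p$ at an optimal point is already exact.

We now define the monomials. Let $c_j(Z)$ be the coefficient of $x^Z$ in $p^j$. For $j\ge1$ and $c_j(Z)>0$, set

$$\nu_\alpha=\frac{c_\alpha\,c_{j-1}(Z-\alpha)}{c_j(Z)},\qquad g_{j,Z}(x)=\prod_{\alpha:\,\nu_\alpha>0}\left(\frac{c_\alpha x^\alpha}{\nu_\alpha}\right)^{\nu_\alpha}.\tag{4}$$

The weights $\nu_\alpha$ sum to one, so $g_{j,Z}\le p$ by the AM-GM inequality. For $j=1$, we recover the terms of $p$.

These weights have a probabilistic meaning. Fix $x\ge0$ with $p(x)>0$. Let $a_1,a_2,\dots$ be independent random elements of $\mathcal A$ with law $\mu_\alpha=c_\alpha x^\alpha/p(x)$, and let $Z_j=a_1+\dots+a_j$. Then

$$\Pr(Z_j=Z)=\frac{c_j(Z)\,x^Z}{p(x)^j},\qquad\Pr(a_j=\alpha\mid Z_j=Z)=\nu_\alpha .\tag{5}$$

The conditional law does not depend on $x$, which is why one family can serve all objectives. By symmetry, $\mathbb E[a_j\mid Z_j]=Z_j/j$. Applying this with $x=\mathbf 1$ shows that $g_{j,Z}(x)=\kappa_{j,Z}\,x^{Z/j}$ for some $\kappa_{j,Z}>0$. By (4) and (5),

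$$\log\kappa_{j,Z_j}=\mathbb E\big[\log c_j(Z_j)-\log c_{j-1}(Z_{j-1})\;\big|\;Z_j\big].\tag{6}$$

**Theorem 3.2.** *Let $p$ be homogeneous of degree $d$ with positive coefficients, and let $k\ge1$. The monomials $g_{j,Z}$ with $j\le k$ number at most $(m+1)^k$ and form a $\gamma_k$-sufficient family, where*

$$\gamma_k=\frac{e\,(k!)^{1/k}}{k}\le\big(e\sqrt k\big)^{1/k}.$$

*Proof.* Scale $w>0$ so that the smallest value of $v(S(g_{j,Z}),w)$ in the family is $1$. By (1),

$$\log\kappa_{j,Z}\le d\log(jd)+\sum_{i:\,Z_i>0}\frac{Z_i}{j}\log\frac{w_i}{Z_i}\qquad(j\le k).\tag{7}$$

Let $x\in S(p)$. We must show that $\langle w,x\rangle\ge1/\gamma_k$.

Consider the random vectors $a_j$ and $Z_j$ associated with $x$. Substitute $Z=Z_j$ in (7) and take expectations. Using (6) on the left and $\mathbb E[a_j\mid Z_j]=Z_j/j$ on the right, we obtain

$$\mathbb E\log c_j(Z_j)-\mathbb E\log c_{j-1}(Z_{j-1})\le d\log(jd)+\mathbb E\log\frac{w^{a_j}}{Z_j^{\,a_j}} .$$

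Since $Z_j!/Z_{j-1}!\le Z_j^{\,a_j}$, we have $Z_k!\le\prod_{j\le k}Z_j^{\,a_j}$. Summing over $j=1,\dots,k$ and writing $B=\prod_{j\le k}(jd)^d=(k!\,d^k)^d$ gives

$$\mathbb E\log c_k(Z_k)\le\log B+\mathbb E\log\frac{w^{Z_k}}{Z_k!}.$$

Jensen's inequality, (5), and the multinomial theorem now yield

$$\frac1B\le\mathbb E\,\frac{w^{Z_k}}{Z_k!\,c_k(Z_k)}\le\frac1{p(x)^k}\sum_{|Z|=kd}\frac{w^Zx^Z}{Z!}=\frac{\langle w,x\rangle^{kd}}{p(x)^k\,(kd)!}.$$

As $p(x)\ge1$ and $(kd)!\ge(kd/e)^{kd}$, it follows that $\langle w,x\rangle\ge k/(e\,(k!)^{1/k})=1/\gamma_k$.

The bound on $\gamma_k$ follows from $k!\le e\sqrt k\,(k/e)^k$. The count holds because each pair $(j,Z)$ arises from a list of at most $k$ terms. □

**Corollary 3.3.** *Let $p$ be a form of degree $d$ with positive coefficients, and let $\Delta$ be the standard simplex. For every $k$, there exist $j\le k$ and $\alpha^1,\dots,\alpha^j\in\mathcal A$ such that*

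$$p\Big(\frac{\alpha^1+\dots+\alpha^j}{jd}\Big)\ge\gamma_k^{-d}\,\max_{x\in\Delta}p(x).$$

*Proof.* For $f=p$ and for $f=g_{j,Z}$, homogeneity gives $v(S(f),\mathbf 1)=(\max_\Delta f)^{-1/d}$. The maximum of $g_{j,Z}$ over $\Delta$ is attained at $Z/(jd)$, and $g_{j,Z}\le p$. The result follows from Theorem 3.2. □

**Example 3.4.** For the set $S^\triangle$ of Section 1, take $j=3$ and $Z=(2,2,2)$. All three weights equal $1/3$, so $g_{3,Z}=3(x_1x_2x_3)^{2/3}$. This adds the block $\sqrt3\,(z_1z_2z_3)^{1/3}$ to (2). The enlarged set contains the minimizer $\mathbf 1/\sqrt3$ of $x_1+x_2+x_3$, which the original terms miss. □

For non-homogeneous polynomials, we need three lemmas. The first shows that the monomials (4) approximate $p$ at sparse points.

**Lemma 3.5.** *Let $\deg p\le d$, and let $x\ge0$ have at most $s$ nonzero coordinates and satisfy $p(x)>0$. For every $J\ge1$, there is a $Z$ with $\operatorname{supp}Z\subseteq\operatorname{supp}x$ such that*

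$$g_{J,Z}(x)\ge p(x)\binom{Jd+s}{s}^{-1/J}.$$

*Proof.* Let $\mathcal H$ and $\mathcal I$ denote entropy and mutual information. By (4), $\log(p(x)/g_{J,Z}(x))=\sum_\alpha\nu_\alpha\log(\nu_\alpha/\mu_\alpha)$. By (5), the expectation of this quantity at $Z=Z_J$ is $\mathcal I(a_J;Z_J)$. Symmetry and the independence of the $a_j$ give

$$J\,\mathcal I(a_J;Z_J)=\sum_{j\le J}\mathcal I(a_j;Z_J)\le\mathcal I(a_1,\dots,a_J;Z_J)=\mathcal H(Z_J)\le\log\binom{Jd+s}{s}.$$

The last inequality holds because $\operatorname{supp}Z_J\subseteq\operatorname{supp}x$ and $|Z_J|\le Jd$. Some value of $Z_J$ does at least as well as the average. □

The second lemma produces sparse points whose supports can be enumerated. We say that a collection of terms *covers* a set $U$ of variables if each variable in $U$ occurs in one of them.

**Lemma 3.6.** *Let $\deg p\le D$ and $0<\epsilon\le1$. Set $\rho=2+2\log D$ and $k=1+\lceil2\rho^2/\epsilon\rceil$. For every $w>0$, some $x\in S(p)$ with $\langle w,x\rangle\le e^\epsilon v(S(p),w)$ has its support covered by at most $k$ terms.*

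*Proof.* We delete variables one at a time and charge the increase in cost to a potential. For a nonempty set $U$ of variables that occur in $p$, let

$$\Psi(U)=\min_{\lambda\in\mathbb R^{\mathcal A}_+}\Big\{\sum_\alpha\lambda_\alpha+\sum_{i\in U}e^{-\lambda(i)}\Big\},\qquad\text{where }\lambda(i)=\sum_{\alpha:\,\alpha_i>0}\lambda_\alpha .$$

Fix a minimizer $\lambda$, and let $y_i=e^{-\lambda(i)}\in(0,1]$ and $Y=\sum_{i\in U}y_i$. Using the same $\lambda$ for a subset shows that

$$\Psi(U')\le\Psi(U)-y_i\qquad\text{for }i\in U\text{ and }U'\subseteq U\setminus\{i\}.\tag{8}$$

The optimality conditions for $\lambda$ are

$$\sum_{i\in U:\,\alpha_i>0}y_i\le1\quad\text{for all }\alpha,\text{ with equality if }\lambda_\alpha>0.\tag{9}$$

*Claim 1: $U$ is covered by at most $\Psi(U)$ terms, and $\Psi(U)\le\rho Y$.*

Select each term $\alpha$ independently with probability $1-e^{-\lambda_\alpha}\le\lambda_\alpha$. Then add one term for each variable of $U$ that was missed. The expected number of terms is at most $\Psi(U)$, which proves the first assertion. In particular, $|U|\le D\,\Psi(U)$.

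By (9), $\sum_\alpha\lambda_\alpha=\sum_{i\in U}y_i\lambda(i)$. The concavity of the logarithm then gives

$$\Psi(U)=\sum_{i\in U}y_i\Big(1+\log\frac1{y_i}\Big)\le Y\Big(1+\log\frac{|U|}{Y}\Big).$$

Thus $r=\Psi(U)/Y$ satisfies $r\le1+\log D+\log r\le1+\log D+r/2$, and so $r\le\rho$.

*Claim 2: Suppose that $x$ has support $U$ and minimizes $\langle w,\cdot\rangle$ among the points of $S(p)$ supported in $U$. If $\Psi(U)>k$, then there are $i\in U$ and $x'\in S(p)$, supported in $U\setminus\{i\}$, with*

$$\langle w,x'\rangle\le\langle w,x\rangle\exp\big(2\rho^2y_i/\Psi(U)^2\big).$$

By optimality, $p(x)=1$. Let $\mu_\alpha=c_\alpha x^\alpha$ and $\bar d=\sum_\alpha\mu_\alpha|\alpha|$. For $i\in U$, define

$$t_i=\frac{w_ix_i}{\langle w,x\rangle},\qquad f_i=\frac1{\bar d}\sum_{\alpha:\,\alpha_i>0}\mu_\alpha|\alpha| .$$

The Lagrange conditions at $x$ state that $\sum_\alpha\mu_\alpha\alpha_i=\bar d\,t_i$. We have $\sum_it_i=1$, and (9) gives $\sum_if_iy_i\le1$. Hence some $i\in U$ satisfies $t_i+f_iy_i\le2y_i/Y$. Since $Y\ge\Psi(U)/\rho>k/\rho\ge4$, this index satisfies

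$$f_i\le\frac2Y\le\frac12,\qquad t_if_i\le\frac{y_i}{Y^2}\le\frac{\rho^2y_i}{\Psi(U)^2},$$

where the bound on $t_if_i$ follows from the AM-GM inequality.

Obtain $x'$ by setting $x_i$ to zero and multiplying the other coordinates by $1+\sigma$, where $\sigma=t_i/(1-f_i)$. Nonzero exponents are at least one, so $\sum_{\alpha_i>0}\mu_\alpha\le\bar d\,t_i$. Therefore

$$p(x')\ge\sum_{\alpha:\,\alpha_i=0}\mu_\alpha(1+\sigma|\alpha|)\ge1-\bar d\,t_i+\sigma\bar d\,(1-f_i)=1 .$$

The cost is multiplied by $(1-t_i)(1+\sigma)\le1+t_if_i/(1-f_i)\le1+2t_if_i$. This proves Claim 2.

Now start from a minimizer over $S(p)$. While its support $U$ has $\Psi(U)>k$, apply Claim 2 and pass to a minimizer among the points supported in $U\setminus\{i\}$. The support shrinks, so the process ends.

By (8), the intervals $[\Psi(U)-y_i,\Psi(U)]$ of the successive steps have disjoint interiors. They all lie in $[k-1,\infty)$. The sum of $y_i/\Psi(U)^2$ over all steps is therefore at most $\int_{k-1}^\infty u^{-2}\,du=1/(k-1)$, and the cost grows by a factor of at most $\exp(2\rho^2/(k-1))\le e^\epsilon$. By Claim 1, the final support is covered by at most $k$ terms. □

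The third lemma separates the low and high degrees. Let $p_d$ be the homogeneous part of $p$ of degree $d$, and let $p_{\le D}=\sum_{d\le D}p_d$.

**Lemma 3.7.** *Let $0<\epsilon\le1/5$ and $D=\lceil(2/\epsilon)\log(2/\epsilon)\rceil$. If $x\in S(p)$, then either $p_{\le D}(e^\epsilon x)\ge1$, or $p_d(x)\ge e^{-\epsilon d}$ for some $d>D$.*

*Proof.* If the second alternative fails, then $\sum_{d>D}p_d(x)\le e^{-\epsilon D}/(e^\epsilon-1)\le\epsilon/4$. Hence $p_{\le D}(e^\epsilon x)\ge e^\epsilon(1-\epsilon/4)\ge1$. □

*Proof of Theorem 3.1.* It suffices to obtain the factor $e^{3\epsilon}$ and then rescale $\epsilon$. Part (ii) is Theorem 3.2 with $k=O(\epsilon^{-1}\log(1/\epsilon))$.

For (iii), let $\deg p\le D$ and take $k$ as in Lemma 3.6. Let $s=kD$, and let $J$ be the least positive integer such that

$$s\log(JD+1)\le\epsilon J .\tag{10}$$

Then $J$ is bounded by a polynomial in $D/\epsilon$. Take all monomials $g_{J,Z}$ for which $\operatorname{supp}Z$ is covered by at most $k$ terms. There are at most $(JD+1)^s\,m^k$ of them.

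Given $w>0$, let $x$ be the point provided by Lemma 3.6. It has at most $s$ nonzero coordinates. Since $\binom{JD+s}{s}\le(JD+1)^s$, Lemma 3.5 and (10) give a member $g$ of the family with $g(x)\ge e^{-\epsilon}$. As $\deg g\ge1$, we have $g(e^\epsilon x)\ge1$. The family is thus $e^{2\epsilon}$-sufficient.

For (i), take $D$ as in Lemma 3.7. Use the family just constructed for $p_{\le D}$, if this part is nonzero. For each nonzero $p_d$ with $d>D$, add an $e^\epsilon$-sufficient family from Theorem 3.2. There are at most $m$ such parts, and all the monomials underestimate $p$. If $x$ is optimal for $w$, Lemma 3.7 places $e^\epsilon x$ in $S(p_{\le D})$ or in some $S(p_d)$. The union is therefore $e^{3\epsilon}$-sufficient. Its size is as claimed because $\log D=O(\log(1/\epsilon))$.

Each block in (2) is a multiple of a geometric mean with weights $Z_i/|Z|$, where $\log|Z|=O(\log(\deg p/\epsilon))$. Represent it by the standard binary tree of three-dimensional cones; see [1]. If equal leaves are placed consecutively and subtrees with equal leaves are collapsed, at most $n$ cones remain on each level. This gives the stated number of constraints.

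Finally, for fixed $\epsilon$, the construction in (i) uses only powers of bounded order. Their coefficients can be computed exactly in polynomial time. The logarithm of (1) can then be evaluated for each monomial to any fixed absolute accuracy. We choose the best monomial and round its minimizer upward to a rational point, which remains in $S(p)$. □

## 4 Relaxations for Mixed-Integer Polynomial Covering Sets

In this section, we add integrality restrictions. For $I\subseteq\{1,\dots,n\}$, let

$$S^I(f)=\{x\in S(f)\mid x_i\in\mathbb Z\text{ for all }i\in I\}.$$

The pure and mixed-integer bilinear sets in Propositions 2.11 and 2.13 of [24] are separable quadratic instances.

**Theorem 4.1.** *Let $0<\epsilon\le1/5$, let $p$ be as in Theorem 3.1, and let $I$ be arbitrary. Then $S^I(p)$ has a $(1+\epsilon)$-relaxation that is the projection of a system of $(m+n)^{\operatorname{poly}(1/\epsilon)}$ linear and exponential-cone constraints. This bound does not depend on the degree.*

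A small violation can no longer be repaired by dilating the point. As in approximation schemes and formulations for knapsack sets [21, 5], we enumerate the values of the expensive integer variables. We then repair the violation with the remaining ones. Rounding them all up would be too costly, since a term of high degree may contain many of them.

*Proof.* It suffices to obtain the factor $1+O(\epsilon)$. Take $D$ from Lemma 3.7, and the corresponding $k$, $s$, and $J$ from (10). Let $\delta=\epsilon/s$ and $M=\lceil1/\epsilon\rceil$.

*Claim 1: For each monomial $g=\kappa x^q$, there are at most $M^M$ closed convex sets $P_\sigma\subseteq\mathbb R^n_+$, each represented by $O(nM)$ linear and exponential-cone constraints, such that $S^I(g)\subseteq\bigcup_\sigma P_\sigma$ and*

$$v(S^I(g),w)\le(1+\epsilon)^2\min_\sigma v(P_\sigma,w)\qquad\text{for all }w>0 .$$

Let $\ell$ be the concave function on $[1,\infty)$ that interpolates $\log$ linearly between consecutive integers up to $M$, and equals $\log$ beyond $M$. Its hypograph has the required representation, because

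$$\ell(t)=\max\Big\{\sum_{h=1}^{M-1}u_h\log\Big(1+\frac1h\Big)+\log\Big(1+\frac{u_M}M\Big)\;\Big|\;u\ge0,\ u_h\le1\ (h<M),\ |u|\le t-1\Big\}.$$

Let $I_q=I\cap\operatorname{supp}q$, and let $B$ consist of $\min\{M,|I_q|\}$ indices in $I_q$ with the largest values of $q_i$. For $\sigma\in\{1,\dots,M\}^B$, let $P_\sigma$ be the set of $x\ge0$ such that $x_i\ge1$ on $I_q$, $\min\{x_i,M\}=\sigma_i$ on $B$, and

$$\log\kappa+\sum_{i\in I_q}q_i\,\ell(x_i)+\sum_{i\in\operatorname{supp}q\setminus I}q_i\log x_i\ge0 .\tag{11}$$

These sets cover $S^I(g)$ since $\ell=\log$ at positive integers.

Let $x$ minimize $\langle w,\cdot\rangle$ over a nonempty $P_\sigma$. It vanishes outside $\operatorname{supp}q$. Suppose that two coordinates in $I_q$ are fractional and smaller than $M$. They lie outside $B$, and (11) is locally linear in them. We can move them, without changing the left-hand-side of (11) or increasing the cost, until one is integral. We may thus assume that there is at most one such coordinate, $i_0$.

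Round up the coordinates in $I_q$ that exceed $M$. This multiplies the cost by at most $1+1/M$. If $i_0$ exists, round it down, which loses at most $q_{i_0}\log2$ in (11). In that case $|B|=M$, and we double the coordinate $i\in B$ for which $w_ix_i$ is smallest. This gains $q_i\log2\ge q_{i_0}\log2$ and multiplies the cost by at most $1+1/M$. The resulting point lies in $S^I(g)$, which proves Claim 1.

Let $\mathcal G(p)$ consist of all monomials $g_{J,Z}$ formed from $p_{\le D}$ or from a part $p_d$ with $d>D$. It has at most $m^J$ members, and each underestimates $p$.

*Claim 2: Let $w>0$ and $x\in S^I(p)$. Suppose that $V=\langle w,x\rangle\le1$ and that $w_i\le\delta$ for all $i\in I\cap\operatorname{supp}x$. Then $v(S^I(g),w)\le V+13\epsilon$ for some $g\in\mathcal G(p)$.*

We consider the two alternatives of Lemma 3.7.

**Case 1:** $p_{\le D}(e^\epsilon x)\ge1$. Apply Lemma 3.6 to the sum of those terms of $p_{\le D}$ that are positive at $x$. We obtain $y\in S(p_{\le D})$ of cost at most $e^{2\epsilon}V$, with at most $s$ nonzero coordinates, all in $\operatorname{supp}x$. By Lemma 3.5 and (10), $g(e^\epsilon y)\ge1$ for some $g\in\mathcal G(p)$. Rounding up the coordinates of $e^\epsilon y$ in $I$ gives a point of $S^I(g)$ of cost at most $e^{3\epsilon}V+s\delta\le V+13\epsilon$.

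**Case 2:** $p_d(x)\ge e^{-\epsilon d}$ with $d>D$. We first make $x$ sparse by random rounding. Let $\theta=\epsilon/d$, and let $N_i=\lceil\theta/(w_ix_i)\rceil$ for $i\in\operatorname{supp}x$. Then $\theta\le N_iw_ix_i\le w_ix_i+\theta$. Independently for each such $i$, set $y_i=N_ix_i$ with probability $1/N_i$. All other coordinates of $y$ are zero. The vector $y$ is integral on $I$.

Let $\mathcal E$ be the event that $\langle w,y\rangle\le V+2\epsilon$. Fix a term $\alpha$ of $p_d$ with $x^\alpha>0$, and condition on $y^\alpha>0$. The conditional expected cost is at most $V+d\theta=V+\epsilon$. By Markov's inequality, $\mathcal E$ has conditional probability at least $\epsilon/(V+2\epsilon)\ge\epsilon/2$. Hence

$$\mathbb E[y^\alpha\,\mathbf 1_{\mathcal E}]\ge\frac\epsilon2\,x^\alpha\prod_{i:\,\alpha_i>0}N_i^{\alpha_i-1}\ge e^{-\epsilon d}x^\alpha .$$

Summing over the terms shows that some outcome $y$ satisfies

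$$\langle w,y\rangle\le V+2\epsilon\le2,\qquad p_d(y)\ge e^{-2\epsilon d}.$$

Its support has size $s'\le2/\theta=2d/\epsilon$. Since $t\mapsto t\log(e(1+Jd/t))$ is increasing,

$$\log\binom{Jd+s'}{s'}\le s'\log\big(e(1+Jd/s')\big)\le\frac{2d}\epsilon\log\big(e(1+J)\big)\le\epsilon dJ .$$

The last inequality follows from (10) and $s\ge8/\epsilon$. Lemma 3.5 now gives $g\in\mathcal G(p)$ of degree $d$ with $g(y)\ge e^{-3\epsilon d}$.

It remains to increase $\log g$ by $3\epsilon d$. Moving from $y$ to $2y$ increases it by $d\log2$ at cost $\langle w,y\rangle$. Split this move into steps that each raise one coordinate and cost at most $\delta$, using unit steps on $I$. Because $\log g$ is separable and concave, the steps can be performed in non-increasing order of gain per unit cost.

Stop as soon as the cost spent reaches $5\epsilon\langle w,y\rangle$. The gain is then at least $5\epsilon d\log2\ge3\epsilon d$, and the cost spent is at most $10\epsilon+\delta$. We have reached a point of $S^I(g)$ of cost at most $V+13\epsilon$. This proves Claim 2.

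We now construct a closed set $Y$. Consider each $\xi\in\mathbb Z^n_+$ with $\operatorname{supp}\xi\subseteq I$ and $|\xi|\le1/\delta$. If $p(\xi)\ge1$, include $\xi$ in $Y$. Otherwise, define a polynomial in the variables outside $\operatorname{supp}\xi$ by

$$p^\xi(x')=\frac{p(\xi+x')-p(\xi)}{1-p(\xi)} .$$

It has non-negative coefficients, no constant term, and at most $m$ terms. If it is nonzero, include in $Y$ the sets $\xi+P_\sigma$ for all $g\in\mathcal G(p^\xi)$, where Claim 1 is applied in the space of $x'$. Since $\xi+S^I(g)\subseteq S^I(p)$, Claim 1 gives

$$v(S^I(p),w)\le(1+\epsilon)^2\,v(Y,w).$$

Conversely, scale $w>0$ so that a minimizer $x^*$ over $S^I(p)$ has cost $1$. Let $\xi$ agree with $x^*$ on $\{i\in I\mid w_i>\delta\}$ and vanish elsewhere. Then $|\xi|\le1/\delta$. Either $p(\xi)\ge1$, or Claim 2 applies to $p^\xi$ and $x^*-\xi$. In both cases,

$$v(Y,w)\le(1+13\epsilon)\,v(S^I(p),w).$$

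By Lemma 2.1, $(1+13\epsilon)^{-1}\operatorname{up}(Y)$ is a $(1+13\epsilon)(1+\epsilon)^2$-relaxation of $S^I(p)$.

The set $Y$ is a union of at most $(n+1)^{1/\delta}m^JM^M$ convex pieces. Following Balas [2], homogenize the conic description of each piece with a non-negative multiplier, require the multipliers to sum to one, and require $x$ to dominate the sum of the copies. A piece with zero multiplier contributes only a non-negative vector. The projection of this system is therefore exactly $\operatorname{up}(Y)$. Since $1/\delta$, $J$, and $M$ are polynomial in $1/\epsilon$, the size is as claimed. □

## 5 Lower Bounds on the Size of Relaxations

In this section, we show that the exponent in Theorem 3.1 must grow at least linearly in $1/\epsilon$. A *semidefinite formulation of size $r$* expresses a set as a linear image of an affine slice of the cone of $r\times r$ positive semidefinite matrices. Linear and second-order cone formulations are special cases, up to a constant factor in size.

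**Theorem 5.1.** *There are constants $c,\epsilon_0>0$ with the following property. For each $0<\epsilon\le\epsilon_0$, there are graphs with arbitrarily large numbers $m$ of edges such that, for $p=2\sum_{ij\in E}x_ix_j$, every semidefinite formulation of a $(1+\epsilon)$-relaxation of $S(p)$ has size at least $m^{c/\epsilon}$.*

The theorem needs no complexity assumption. Its proof is a reduction to two known results. For $f:\{0,1\}^k\to\mathbb R_+$, let $\deg_{\rm sos}(f)$ be the least $d$ such that $f$ is a sum of squares of functions of degree at most $d/2$. The *psd rank* of a matrix is the least $r$ such that its entries can be written as $\operatorname{tr}(A_iB_j)$ with positive semidefinite matrices $A_i$ and $B_j$ of order $r$.

**(F1)** (Lee et al. [17, Theorem 1.8].) For each $f:\{0,1\}^k\to\mathbb R_+$, there is a $C_f>0$ such that the following holds for $L\ge2k$. The matrix with entries $f(y_T)$, indexed by the $k$-subsets $T\subseteq\{1,\dots,L\}$ and by $y\in\{0,1\}^L$, has psd rank at least $C_f(L/\log L)^{(\deg_{\rm sos}(f)-2)/4}$.

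**(F2)** (Grigoriev [15], Schoenebeck [23].) There are a positive integer $\Lambda$ and a $\beta>0$ such that, for every large $k$, some system of $K=\Lambda k$ equations modulo two, each involving three of $k$ variables, has the following properties. The number $u(y)$ of equations violated by $y\in\{0,1\}^k$ is always at least $K/3$. Moreover, for no $\delta>0$ is $u-\delta$ a sum of squares of functions of degree at most $\beta k/2$.

*Proof of Theorem 5.1.* Let $k=\lfloor1/(5\Lambda\epsilon)\rfloor$, so that $\epsilon\le1/(5K)$, and take the system in (F2). We build a consistency graph in the manner of Feige et al. [13]. Its vertices are the pairs $(Q,\pi)$, where $Q$ is an equation and $\pi$ maps the three variables of $Q$ into $\{1,\dots,L\}$. Two vertices are adjacent if their equations are distinct and their maps agree on shared variables. Then $L\le m\le K^2L^6$. Let $R$ be a $(1+\epsilon)$-relaxation of $S(p)$ with a formulation of size $r$.

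We first find valid inequalities for $R$. Given $y\in\{0,1\}^L$, call $(Q,\pi)$ *good* if the values $y_{\pi(i)}$ satisfy $Q$. Let $w^y$ equal $1$ on the good vertices and $2$ on the others. The maps in a clique of good vertices are consistent, so they define an assignment that satisfies all the equations of the clique. Such a clique thus has at most $2K/3$ vertices.

Let $h=1-3/(2K)\ge1/2$. If $x\ge0$ has total weight $a$ on the good vertices and $b$ on the others, then (3) gives

$$p(x)\le ha^2+2ab+b^2\le h(a+2b)^2=h\,\langle w^y,x\rangle^2 .$$

Hence $\langle w^y,x\rangle\ge b_0:=h^{-1/2}/(1+\epsilon)$ is valid for $R$.

We next find points of $R$. A $k$-subset $T$ defines an increasing map from the $k$ variables onto $T$, whose restrictions form a clique of size $K$. Let $x^T$ equal $t=(K(K-1))^{-1/2}$ on this clique and zero elsewhere. Then $p(x^T)=1$, and

$$\langle w^y,x^T\rangle-b_0=t\,\big(u(y_T)-\delta\big),\qquad\text{where }\delta=b_0/t-K.\tag{12}$$

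We have $\delta>0$, because

$$(1+\epsilon)^2\le\Big(1+\frac1{5K}\Big)^2<1+\frac1{2K-3}=\frac1{h\,t^2K^2}.$$

By (12), the function $f=u-\delta$ is non-negative. It does not depend on $L$, and $\deg_{\rm sos}(f)>\beta k$ by (F2).

The usual factorization argument [14] bounds the psd rank of the matrix (12) by $r+1$. Indeed, after passing to a face of the semidefinite cone, we may assume that the affine slice contains a positive definite matrix. By conic duality, the slack of each valid inequality then equals $\operatorname{tr}(B_yW)+\lambda_y$ for all $W$ in the slice, with $B_y\succeq0$ and $\lambda_y\ge0$. Evaluating at preimages of the points $x^T$ gives the factorization.

By (F1), $r+1\ge C_f(L/\log L)^{(\beta k-2)/4}$. If $\epsilon_0$ is small and $L$ is large in terms of $\epsilon$, then $m\le L^7$ and $r\ge L^{\beta k/6}\ge m^{\beta k/42}$. Since $k=\Omega(1/\epsilon)$, the result follows. □

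Together with Theorem 3.1(iii), this shows that for polynomials of degree at most any fixed $D\ge2$, the optimal exponent of $m$ is $\Theta(1/\epsilon)$.

## 6 Conclusions

We showed that the disjunctive description of polynomial covering sets extends, in approximate form, to every polynomial with positive coefficients. The original terms determine the convex hull within the sharp factor $2\sqrt e$. For fixed $\epsilon$, polynomially many further monomials determine it within $1+\epsilon$, whatever the degree. Relaxations of polynomial size also exist when some variables are integer. For continuous sets, the exponent of $m$ lies between $\Omega(1/\epsilon)$ and $O(\epsilon^{-1}\log^2(1/\epsilon))$.

The guarantees concern one inequality, with an explicitly listed polynomial, over the non-negative orthant. The relaxations remain valid when upper bounds or other constraints are added, but we claim no approximation factor in that case. They are also large for small $\epsilon$, and we have not tested them computationally. It remains open whether the logarithmic factors in the exponent can be removed, and what the optimal exponent is for mixed-integer sets.
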